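# Independence and cut-vertices in coloured Chain Event Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Thwaites and Smith proved that independence of position variables in an uncoloured Chain Event Graph (CEG) is marked by a cut-vertex. They conjectured that independent cut-variables of a coloured CEG can always be separated by a cut-vertex, once the graph has been validly reordered and curtailed. This paper settles the conjecture. It is true, for arbitrary variables and conditioning events, if no stage is repeated on a route and no two stages occur in both orders. It is false in general. For graphs without repeated stages I give an exact criterion for separation, show that swaps of adjacent edges separate everything that arbitrary statistical equivalences can, and prove that the question is NP-complete. Finally, if unobserved events may be appended to the graph, then conditional independence is equivalent to separation by a cut-vertex in every finite coloured CEG.

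## 1 Introduction

The conditional independence statements of a Bayesian Network (BN) are those given by d-separation [14]. The Chain Event Graph [11] describes a larger class of discrete models, using two devices. Vertices of an event tree with the same future are coalesced into a *position*. Vertices with the same distribution for the next step are coloured alike and form a *stage*.

Thwaites and Smith [13] proved a separation theorem for the first device. In a CEG without colour, two position variables are independent precisely when there is a cut-vertex between the two positions or at the later one. Colour destroys this equivalence, because it creates independences where there is no cut-vertex. In their Section 4 they conjecture that the missing cut-vertex is merely hidden by the order in which the graph was drawn. It should reappear after a valid reordering, once the edges downstream of the two variables have been removed. They also ask how the theory extends to infinite CEGs.

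I prove the following.

- The conjecture holds for *consistently ordered* CEGs, also after conditioning on any event (Theorem 1). These include the CEGs of all BNs, context-specific BNs [2] and CStrees [4].
- When no stage is repeated on a route, there is an exact combinatorial criterion for a separating reordering to exist (Theorem 2). It covers every statistically equivalent graph, however obtained.
- The conjecture is false, already for a trial of two drugs described by seven positions (Corollary 2). Deciding whether it holds for a given independent pair is NP-complete (Theorem 3).
- The conjecture becomes true for all finite CEGs and all conditioning events if unobserved events may be appended before reordering (Theorem 4). There is a version for infinite CEGs whose routes terminate (Theorem 5).

Several ingredients are due to others. Görgen and Smith [8] introduced the swap and resize operators in their study of statistical equivalence, and Lemma 2 is close to their work. Lemma 1 is Garrabrant's characterisation of independence on a product space [6, 7]. The reduction in Corollary 1 is the one Bryant [3] uses for decision diagrams. The rearrangement argument for Theorem 4 parallels Stronkowski's work on entropic algebras [12]. Wilkerson [15] proposed an ancestral CEG as the basis of a cut-vertex test for coloured graphs. I cite that thesis from memory, and the stratified case of Theorem 1 may overlap with it. Corollary 2 shows that no construction using only equivalence and curtailment can give a complete test in general.

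Section 2 defines the graphs and the operations on them. Section 3 gives the theorems and Section 4 discusses them. Proofs are in the appendix.

## 2 Chain Event Graphs

### 2.1 Stages, positions and probabilities

**Example 1.** *A study records gender, whether a gene is carried ($Y$), whether a symptom appears, and an outcome ($X$), in that order. The gene is equally common in both genders. The symptom has one probability for female carriers and another for everyone else. There are three outcome distributions: for males with the symptom, for males without it, and for females.*

*Male and female routes share no position between root and sink, so there is no cut-vertex. The BN has a directed path from gene to symptom to outcome. Nevertheless $X$ and $Y$ are independent.*

**Definition 1. Staged tree.** Let $\mathcal S$ be a finite set of *stages*. Each $s\in\mathcal S$ has its own finite set $\Omega_s$ of at least two *colours*. A *tree* is a finite rooted tree in which every non-leaf vertex has a stage, and the edges leaving it have distinct colours of that stage. It is *complete* if all the colours of the stage appear at every such vertex.

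A *route* $\lambda$ is a path from the root to a leaf. A parameter $\theta$ gives a positive probability vector on each $\Omega_s$, and $\Theta$ is the set of all parameters. The *weight* of a route is the product of $\theta_i$ over its colours $i$.

The CEG of a tree is obtained by coalescing vertices whose subtrees have identical colours and edge labels into positions, and the leaves into a sink. I write $\mathcal C$ both for a complete tree and for its CEG. Its route weights sum to one, and its *model* is the set of distributions on routes obtained as $\theta$ varies.

An *event* $\Lambda$ is a non-empty set of routes. They form a tree $\mathcal C_\Lambda$, usually incomplete, which keeps its colours. Probabilities given $\Lambda$ are proportional to the weights in this tree.

A *variable* is a function on routes. It is a *cut-variable* if it is read from the edges leaving a set of positions that every route meets exactly once. The statement $X\amalg Y\mid\Lambda$ means that $X$ and $Y$ are independent given $\Lambda$ for every $\theta\in\Theta$. Throughout, $X$ and $Y$ are non-constant on $\Lambda$, and each leaf is labelled with its value of $(X,Y)$.

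### 2.2 Reordering and curtailing

For trees $A$ and $B$, let $A*B$ be the tree obtained by attaching a copy of $B$ at every leaf of $A$.

**Definition 2. Separation.** A labelled tree is *separated* if it has the form $A*B$, where one of $X,Y$ is determined by the route taken in $A$ and the other by the route taken in $B$.

In the CEG the copies of the root of $B$ coalesce into a cut-vertex lying between the two variables. Weights factorise at this vertex, so the variables are independent.

**Definition 3. Elementary operations.**

1. A *swap* acts at a vertex $v$ whose children are non-leaves in one common stage. It replaces the two levels of edges below $v$ by two levels of the same kind. The old and new two-edge paths are matched so that matched paths have the same unordered pair of colours, and the subtrees are reattached according to this matching.
2. A *curtailment* replaces the subtree below a vertex by a leaf, provided that this subtree is complete and all its leaves have the same label.
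3. An *extension* is the inverse of a curtailment.

If $v$ and its children are in different stages, a non-trivial swap simply reverses the order of those stages. Swaps preserve the weight of each route. All three operations preserve the total weight of each label, and hence preserve both independence and dependence. The *pseudo-ancestral graph* of [13] is obtained by curtailing everything downstream of $X$ and $Y$.

Valid reorderings are not formally defined in [13]. I allow every graph with the same model, which makes the negative results as strong as possible.

**Definition 4. Valid reordering.** A complete tree $\mathcal C'$, with any set of stages, is a *valid reordering* of $\mathcal C$ if there is a label-preserving bijection between their routes under which their models coincide. The variables $X,Y$ are *separable* if some finite sequence of valid reorderings and curtailments turns $\mathcal C$ into a separated tree.

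Swaps of complete trees are valid reorderings, as are the resizes of [8]. Separable variables are independent. The conjecture of [13] asserts that independent cut-variables are separable.

### 2.3 Stage variables

Call $\mathcal C$ *square-free* if no route meets a stage twice. A route can then be generated by drawing one colour $\omega_s$ independently for every stage and following these colours from the root. Write $\Omega=\prod_s\Omega_s$, and write $\lambda(\omega)$ for the route selected by $\omega\in\Omega$. Events become subsets of $\Omega$, and variables become functions on $\Omega$.

A function on $\Omega$ *depends on* $s$ if a change in $\omega_s$ alone can change its value. Let $\mathrm{An}(X)$ be the set of stages on which $X$ depends.

**Lemma 1** (Garrabrant [6, 7]). *In a square-free CEG, $X\amalg Y\mid\Lambda$ if and only if the stages can be partitioned into sets $S,T$ such that $\Lambda=\Lambda_S\times\Lambda_T$ and, on $\Lambda$, $X$ is a function of $\omega_S$ and $Y$ is a function of $\omega_T$. In particular, $X\amalg Y$ if and only if $\mathrm{An}(X)\cap\mathrm{An}(Y)=\emptyset$.*

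This does not settle the conjecture. A route reveals only the colours of the stages it meets, so we are not free to put all the stages of $S$ first.

## 3 Separation theorems for coloured CEGs

### 3.1 Forced trees

Let $\mathcal C$ be square-free and fix $\Lambda$. A *context* $c$ assigns colours to some of the stages, and $[c]$ is the set of $\omega\in\Lambda$ that agree with it. The colours on the path to a vertex form the context of that vertex.

**Definition 5. Forced tree.** A context $c$ *forces* an unassigned stage $s$ if $\lambda(\omega)$ meets $s$ for every $\omega\in[c]$. A tree is *forced* if, at each non-leaf vertex, the context $c$ forces the stage of that vertex, and the outgoing colours are those $i$ with $[c,i]\ne\emptyset$.

An *initial part* of a tree is a subtree that contains the root and keeps all the edges leaving each of its own non-leaf vertices.

**Lemma 2.** *(a) If every route of a tree, square-free or not, meets the stage $s$, then swaps can bring $s$ to the root.*

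*(b) Every forced tree is an initial part of a tree obtained from $\mathcal C_\Lambda$ by swaps.*

For $\Lambda=\Omega$, say that a set $S$ of stages *carries* $X$ if some forced tree using only stages of $S$ has $X$ constant on $[c]$ for each leaf context $c$. A forced tree on $S$ is *maximal* if no leaf context forces a stage of $S$.

**Lemma 3.** *Let $M$ be any maximal forced tree on $S$. Then $S$ carries $X$ if and only if $X$ is constant on $[c]$ for every leaf context $c$ of $M$.*

So we can test whether $S$ carries $X$ by reading forced stages of $S$, in any order, until none is left.

### 3.2 Consistently ordered CEGs

Call $\mathcal C$ *consistently ordered* if it is square-free and no two stages occur in one order on some route and in the opposite order on another. Every uncoloured CEG has this property. So does every *stratified* CEG, in which each stage is confined to one level of the tree.

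**Theorem 1.** *Let $\mathcal C$ be consistently ordered. For any variables $X,Y$ and any event $\Lambda$, we have $X\amalg Y\mid\Lambda$ if and only if swaps followed by curtailments turn $\mathcal C_\Lambda$ into a separated tree.*

For cut-variables the separated graph can be found without unfolding the CEG. Redirect each edge from which $X$ is read to a sink labelled with its value, and discard everything downstream. Then work back towards the root with two rules:

- bypass a position if all its edges end at the same vertex;
- merge two positions of the same stage if their edges of each colour end at the same vertex.

Call the result the *ancestral graph* $\mathcal A(X)$.

**Corollary 1.** *Cut-variables $X,Y$ of a consistently ordered CEG are independent if and only if $\mathcal A(X)$ and $\mathcal A(Y)$ have no stage in common. In that case $\mathcal A(X)*\mathcal A(Y)$ is obtained from $\mathcal C$ by swaps and curtailments, and has no more positions than $\mathcal C$.*

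**Example 1 continued.** *In $\mathcal A(X)$ the female symptom positions are bypassed, and then both gene positions. The graph $\mathcal A(Y)$ contains only the gene stage. The reordered CEG reads gender, the symptom for males, the outcome, the gene, and lastly the symptom for females. Curtailing the last step leaves a cut-vertex between outcome and gene.*

### 3.3 Square-free CEGs

A valid reordering may have quite different stages and parameters from the original graph. The next lemma is the main tool for comparing the two. Its proof uses the fact that they have the same score functions.

**Lemma 4.** *Let $\mathcal C$ be square-free and let $\mathcal C'$ be a valid reordering of it. Then $\mathcal C'$ is square-free. If the variable $Z$ records the leaf reached in an initial part of $\mathcal C'$, then $\mathrm{An}(Z)$ carries $Z$ in $\mathcal C$.*

**Theorem 2.** *For variables $X,Y$ of a square-free CEG the following are equivalent.*

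*(a) $X$ and $Y$ are separable.*

*(b) Swaps followed by curtailments turn the graph into a separated tree.*

*(c) There are disjoint sets of stages $S,T$ such that $S$ carries $X$ and $T$ carries $Y$.*

Compare (c) with Lemma 1. For independence, the stages that *determine* the two variables must be disjoint. For separability, the stages *needed to read* them must be disjoint. The two requirements can differ.

**Example 2.** *Patients are allocated to one of two arms ($Y$). In the first arm they receive drug $a$, and then drug $b$ if $a$ fails. In the second arm they receive $b$, and then $a$ if $b$ fails. The chance that a drug succeeds does not depend on when it is given, so each drug is one stage. A binary outcome $X$ is then drawn from stage $r_1$ if a drug has succeeded, and from stage $r_0$ otherwise. The CEG has seven positions and twelve routes.*

Here $\mathrm{An}(X)=\{a,b,r_0,r_1\}$, so $X\amalg Y$. But a set carrying a non-constant variable must contain a stage met by every route, and allocation is the only such stage. Condition (c) therefore fails.

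**Corollary 2.** *The conjecture of Thwaites and Smith is false. The cut-variables of Example 2 are independent, and no sequence of valid reorderings and curtailments separates them.*

Allocation changes the order in which the causes of $X$ are revealed, without changing $X$. The same distinction between two orders of evaluating "or" is familiar in the semantics of programs [10].

Independence in a square-free tree is easy to test, since $s\in\mathrm{An}(X)$ exactly when two routes with different values of $X$ have conflicting colours only at $s$. Separability is much harder.

**Theorem 3.** *Given a complete square-free tree and two cut-variables, it is NP-complete to decide whether they are separable. This remains so when they are known to be independent and the tree has depth at most $14$.*

### 3.4 Arbitrary CEGs

Example 2 can be repaired by recording, after the outcome, how the patient would have responded to a drug that was not given. Both drugs are then forced from the start. This suggests allowing extensions as well as curtailments.

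When a stage can recur on a route, Lemma 1 no longer applies, and conditioning requires one further step. Label $\mathcal C_\Lambda*\mathcal C_\Lambda$ with the values of $(X,Y)$ from the first copy. The second copy is an unobserved replicate and does not affect their distribution.

**Theorem 4.** *Let $\mathcal C$ be any finite coloured CEG. For any variables $X,Y$ and any event $\Lambda$, we have $X\amalg Y\mid\Lambda$ if and only if extensions, then swaps, then curtailments turn $\mathcal C_\Lambda*\mathcal C_\Lambda$ into a separated tree. If $\Lambda$ is the sure event, or if $\mathcal C$ is square-free, one can start from $\mathcal C_\Lambda$ itself.*

The replicate cannot be omitted in general.

**Example 3.** *Make four draws from one stage with probabilities $u,v,w$. Let $\Lambda$ contain one route for each of the ten monomials below, labelled as shown.*

| | $Y=0$ | $Y=1$ |
|---|---|---|
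| $X=0$ | $u^3w+v^3w$ | $u^4+u^2v^2+v^4$ |
| $X=1$ | $uw^3+vw^3$ | $u^2w^2+uvw^2+v^2w^2$ |

This table is the product of the column $(u^2-uv+v^2,\ w^2)$ and the row $((u+v)w,\ u^2+uv+v^2)$, so $X\amalg Y\mid\Lambda$. Put $w=1-u-v$. The entries of each factor are coprime, so this is the only polynomial factorisation into a column and a row, up to constants.

A separated tree with these label weights would therefore express a positive multiple of $u^2-uv+v^2$ as a sum of monomials in $u,v,w$. The part of lowest degree in $u,v$ of such a sum has no negative coefficient. So no sequence of elementary operations separates $\mathcal C_\Lambda$ itself.

Finally, allow infinite trees with finitely many stages. A complete tree is *terminating* if its finite routes have total weight one for every $\theta$. An example is the unfolding of a dynamic CEG [1] with finitely many positions, each of which can reach the sink. An extension may now attach a terminating tree to each leaf.

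**Theorem 5.** *Let $\mathcal C$ be terminating and let $X,Y$ take finitely many values. Then $X\amalg Y\mid\Lambda$ if and only if some extension of $\mathcal C_\Lambda*\mathcal C_\Lambda$ and some extension of a separated tree have their finite routes in a bijection that preserves labels and weight monomials.*

## 4 Discussion

For the CEGs most often fitted to data, which are stratified, the procedure envisaged in [13] is complete: condition, reorder, curtail, and look for a cut-vertex. It can fail only if a stage recurs or two stages occur in both orders. Example 2 shows that the second possibility arises in ordinary designs. Theorem 4 shows that a cut-vertex still accounts for every independence, though it may lie in a graph containing events that were never observed. Theorems 1, 2 and 4 concern arbitrary variables, so they apply also to the position variables of [13].

Three matters are left open. Theorem 2 treats unconditional statements in square-free graphs, and I have no comparable criterion for arbitrary valid reorderings when stages recur. The extensions used for Theorem 4 can be exponentially large, so that theorem is a characterisation rather than an efficient test. Theorem 5 does not cover processes that run for ever.

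## Appendix: Proofs

**Proof of Lemma 1:**

Given a product event, $\omega_S$ and $\omega_T$ are independent, so the condition is sufficient.

For necessity, treat the $\theta_i$ as indeterminates, introduce further indeterminates $\alpha_x,\beta_y$, and put
$$F(\alpha,\beta)=\sum_{\omega\in\Lambda}\alpha_{X(\omega)}\,\beta_{Y(\omega)}\prod_s\theta_{\omega_s}.$$
Independence says that $F(\alpha,\beta)F(1,1)=F(\alpha,1)F(1,\beta)$ on $\Theta$. Both sides are homogeneous of degree two in the colours of each stage, so this is an identity of polynomials.

An irreducible factor of $F(\alpha,\beta)$ divides one of the two factors on the right, and so cannot involve both $\alpha$ and $\beta$. Hence $F=GH$, with $G$ free of $\beta$ and $H$ free of $\alpha$. Since $F$ is homogeneous of degree one in each stage, each stage occurs in exactly one of $G,H$. This defines $S$ and $T$.

Now $G$ and $H$ share no indeterminate, so the monomials of $F$ are exactly the products of a monomial of $G$ and a monomial of $H$. Thus $\{(\omega,X(\omega),Y(\omega)):\omega\in\Lambda\}$ is the product of a set of pairs $(\omega_S,x)$ and a set of pairs $(\omega_T,y)$. This is the assertion. $\square$

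**Proof of Lemma 2:**

(a) Use induction on height. If the root is not in stage $s$, then all routes of the subtree below each child meet $s$. Bring $s$ to the root of each of these subtrees, and then swap at the root.

(b) Build the forced tree from the root down. Swaps preserve the set of colours on each route, so each $\omega\in\Lambda$ continues to select the same route. Suppose a path with context $c$ has been made initial. The routes through its end are then the $\lambda(\omega)$ with $\omega\in[c]$. If $c$ forces $s$, they all meet $s$ further down, and (a) brings $s$ to the end of the path. The colours leaving this vertex are those $i$ with $[c,i]\neq\emptyset$. $\square$

**Proof of Lemma 3:**

The condition is sufficient by definition. Conversely, let $D$ be a forced tree on $S$ whose leaves determine $X$, and let $c$ be a leaf context of $M$. Follow the colours of $c$ down $D$. Suppose we reach a non-leaf vertex whose stage $c$ does not assign. The context of that vertex is part of $c$ and forces this stage, so $c$ forces it too. This contradicts maximality. We therefore reach a leaf of $D$ whose context is part of $c$, and $X$ is constant on $[c]$. $\square$

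**Proof of Theorem 1:**

Sufficiency was noted in Section 2.2. Suppose that $X\amalg Y\mid\Lambda$, and take $S,T$ from Lemma 1. Let $f(\omega_S)$ be the value of $X$ if $\omega_S\in\Lambda_S$, and a new symbol $\dagger$ otherwise.

**1.** Let $c$ be a context on $S$ with $[c]\ne\emptyset$. Let $R$ be the set of stages on which $f$ depends after the colours of $c$ have been substituted, and suppose $R\neq\emptyset$. I claim that $c$ forces a stage of $R$.

Fix $\omega\in[c]$ and $t\in R$. There are points $\omega',\omega''$ that agree with $\omega$ outside $R$, differ from each other only at $t$, and have different values of $f$. Their common $T$-part lies in $\Lambda_T$. So either exactly one of them lies in $\Lambda$, or both do and they have different values of $X$. In either case their routes in $\mathcal C$ differ, and hence $\lambda(\omega')$ meets $t$.

The routes $\lambda(\omega)$ and $\lambda(\omega')$ coincide up to the first vertex whose stage is in $R$. So $\lambda(\omega)$ meets $R$. Moreover the first stage of $R$ on it, say $s(\omega)$, precedes each other member of $R$ on some route of $\mathcal C$. Consistent ordering allows at most one member of $R$ to have this property. Hence $s(\omega)$ is the same for all $\omega\in[c]$, and $c$ forces it.

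**2.** Apply Step 1 repeatedly, starting from the empty context. This gives a forced tree $A$ on $S$ such that each leaf context makes $f$ constant. The constant is not $\dagger$, because $[c]\neq\emptyset$. Construct $B$ on $T$ for $Y$ in the same way.

Enlarging a context preserves forcing, and $\Lambda$ is a product, so $A*B$ is a forced tree. By Lemma 2(b), swaps make it an initial part.

Every point of $\Omega$ that agrees with a given leaf context of $A*B$ lies in $\Lambda$, and all these points have the same label. So the subtree below that leaf is complete and can be curtailed. What remains is the separated tree $A*B$. $\square$

**Proof of Corollary 1:**

Each vertex $v$ of $\mathcal A(X)$ computes a function $f_v$ on $\Omega$, by following colours from $v$ to a sink. The two rules do not change these functions, so the root computes $X$. The stages on any path of $\mathcal A(X)$ occur in the same order on some route of $\mathcal C$.

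I show by induction on height that distinct vertices compute distinct functions, and that each non-sink vertex computes a function depending on its own stage. The sinks compute distinct constants. A non-sink vertex $v$ has two distinct children, whose functions differ by induction, so $f_v$ depends on the stage of $v$.

Suppose $f_v=f_{v'}$ for non-sink vertices with stages $s,t$. If $s\ne t$, then $t$ occurs below $v$ and $s$ occurs below $v'$, contrary to consistent ordering. If $s=t$, corresponding children compute equal functions and so coincide. Then $v=v'$ by the merging rule.

It follows that the stages of $\mathcal A(X)$ are exactly $\mathrm{An}(X)$, and Lemma 1 gives the first assertion. The stage of $v$ precedes every other stage on which $f_v$ depends, so it is the stage chosen in Step 1 above. Hence $\mathcal A(X)$ and $\mathcal A(Y)$ unfold to the trees $A$ and $B$ of Step 2. Having no stage in common, they use disjoint sets of positions of $\mathcal C$. $\square$

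**Proof of Lemma 4:**

**1. $\mathcal C'$ is square-free.** In a square-free tree the probability of any given route can be made arbitrarily close to one. In a complete tree that is not square-free, some route has two different colours of one stage, and its probability never exceeds $1/4$. So square-freeness is determined by the model.

**2. Scores.** A *score* at $\theta$ is the derivative of $\log p(\lambda)$ along a smooth curve of parameters through $\theta$. Let $m_s(\omega)$ indicate whether $\lambda(\omega)$ meets $s$. The scores of $\mathcal C$ are the functions
$$\sum_s m_s(\omega)\,g_s(\omega_s),\qquad\text{where}\quad\sum_{i\in\Omega_s}\theta_i\,g_s(i)=0\ \text{ for each } s.$$
The same description holds for $\mathcal C'$.

Each parameter occurring in $\mathcal C$ is the probability of passing along an edge divided by that of reaching its starting vertex, so it is a smooth function of the distribution. The models are equal, so a smooth curve of parameters of $\mathcal C'$ gives a smooth curve of parameters of $\mathcal C$. Every score of $\mathcal C'$ is therefore a score of $\mathcal C$ at the same distribution.

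**3. An indicator with the form of a score.** Let $S=\mathrm{An}(Z)$, and let $c$ be a leaf context of a maximal forced tree on $S$ for $\mathcal C$. Suppose, for a contradiction, that $Z$ is not constant on $[c]$.

Regard the routes $\lambda(\omega)$, $\omega\in[c]$, as routes of $\mathcal C'$, and let $v$ be the last vertex common to them all. It is a non-leaf vertex of the initial part. Some edge leaving $v$, with colour $j$ of stage $t$ say, is used by some but not all of these routes. Let $h$ be the indicator of this edge, viewed as a function on $[c]$. It is non-constant and is a function of $Z$. So the set $H$ of stages on which it depends is a non-empty subset of $S$, and $c$ assigns none of them.

The function
$$\mathbf 1\{\text{the route uses colour } j\}-\theta'_j\,\mathbf 1\{\text{the route meets stage } t\}$$
is a score of $\mathcal C'$. By Step 1 it equals $h-\theta'_j$ on $[c]$. Each stage assigned by $c$ was forced, so on $[c]$ it is always met and has a fixed colour. Step 2 now gives, for every $\theta$, a constant $\kappa$ and mean-zero functions $g_s$ such that
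$$h(\omega)=\kappa+\sum_{s\text{ unassigned}}m_s(\omega)\,g_s(\omega_s)\qquad(\omega\in[c]).\tag{1}$$

**4. For $s\in H$, the function $m_s$ on $[c]$ depends only on stages in $H$.** Let $D$ be the tree obtained from $\mathcal C$ by following $c$ automatically at each stage it assigns. This is a complete square-free tree on the unassigned stages, and $h$ is a function of its route.

Let $s\in H$, and choose colours $i,i'$ of $s$ such that
$$\Delta(\omega)=h(\omega\text{ with }\omega_s=i)-h(\omega\text{ with }\omega_s=i')$$
is not identically zero. For a vertex $u$ of $D$ in stage $s$, let $\Delta_u$ be $\Delta$ with the context of $u$ substituted.

Take expectations in (1), with the context of $u$ and the colour of $s$ held fixed. The terms for stages above $u$ are constants that do not depend on the colour of $s$. For any other stage $r\ne s$, the term has mean zero, because $m_r$ does not depend on $\omega_r$. Hence
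$$E_\theta\,\Delta_u=g_s(i)-g_s(i').$$
The right side is the same for all $u$ in stage $s$, and this holds for every $\theta$. Letting $\theta$ approach each point mass shows that all the $\Delta_u$ are one function $\delta$.

Since $\Delta$ vanishes where $s$ is not met, we have $\Delta=m_s\delta$. Let $P$ be the set of stages that lie above some vertex of stage $s$ in $D$. The function $m_s$ depends only on stages in $P$. The function $\delta$ depends on none of them, since each has been substituted in some $\Delta_u$. Also $\delta\not\equiv0$. It follows that $\Delta$ depends on every stage on which $m_s$ depends. Such a stage lies in $H$, as required.

**5. Contradiction.** Fix $\omega\in[c]$. Its route in $D$ meets $H$. Otherwise changing the colours of stages in $H$ would leave the route unchanged, and $h$ would be constant. Let $s$ be the first stage of $H$ on this route. Then $m_s$ remains equal to one however the colours of stages in $H$ are changed. By Step 4, $m_s=1$ on all of $[c]$. So $c$ forces $s\in S$, contrary to maximality. $\square$

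**Proof of Theorem 2:**

(c) ⇒ (b). Let $A$ and $B$ be forced trees on $S$ and $T$ whose leaves determine $X$ and $Y$. Then $A*B$ is forced. Make it an initial part by Lemma 2(b), and curtail below its leaves.

(b) ⇒ (a) is immediate.

(a) ⇒ (c). By Lemma 4 every tree in the sequence is square-free. The last has the form $A*B$, so $A$ and $B$ have no stage in common. Each is a forced tree for $A*B$, and (c) holds there. It remains to pass (c) backwards through one step, from $\mathcal C'$ to $\mathcal C$.

If $\mathcal C'$ is a curtailment of $\mathcal C$, the route of any $\omega$ in $\mathcal C'$ is an initial segment of its route in $\mathcal C$. So a tree forced for $\mathcal C'$ is forced for $\mathcal C$.

Suppose $\mathcal C'$ is a valid reordering of $\mathcal C$. Take forced trees $A',B'$ for $\mathcal C'$, on disjoint sets of stages, whose leaves determine $X$ and $Y$. Let $Z_1,Z_2$ record the leaves reached in them. By Lemma 2(b), each of $A',B'$ is an initial part of a valid reordering of $\mathcal C$. In particular $Z_1,Z_2$ are functions of the route.

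They are independent in $\mathcal C'$, and hence in $\mathcal C$. By Lemma 1 the sets $\mathrm{An}(Z_1)$ and $\mathrm{An}(Z_2)$, computed in $\mathcal C$, are disjoint. By Lemma 4 they carry $Z_1$ and $Z_2$, and therefore $X$ and $Y$. $\square$

**Proof of Theorem 3:**

**1. Membership of NP.** By Theorem 2 we may guess $S$ and $T$ and check them using Lemma 3. A context forces $s$ exactly when every route compatible with it meets $s$. By Lemma 2(b) a forced tree has no more leaves than the given tree. The check therefore takes polynomial time.

**2. The reduction.** Set Splitting is the following problem. Given non-empty subsets $Q_1,\dots,Q_m$ of $\{z_1,\dots,z_n\}$, decide whether there are two disjoint sets that each meet every $Q_j$. It is NP-complete even when each $|Q_j|\le3$ [5, problem SP4]. We may assume $m\geq2$.

Make each $z_i$ a stage with colours $0,1$. Add two stages $k,l$ with colours $1,\dots,m$, and two copies $a,b,r_0,r_1$ and $a',b',r_0',r_1'$ of the drug and outcome stages of Example 2. The tree proceeds as follows.

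1. Read $k$ and $l$, with colours $j$ and $j'$ say. Then read every stage in $Q_j\cup Q_{j'}$.
2. If the colours on $Q_j$ are all $0$, read $a$, and then $b$ if $a$ fails. If they are all $1$, read $b$, and then $a$ if $b$ fails. Otherwise read both.
3. Do the same with $Q_{j'},a',b'$.
4. Read $X$ from $r_1$ if $a$ or $b$ succeeded, and from $r_0$ otherwise. Then read $Y$ from $r_1'$ or $r_0'$ in the same way.

This tree is square-free, has depth at most $14$, and has at most $2^{12}m^2$ routes. We have $\mathrm{An}(X)=\{a,b,r_0,r_1\}$ and $\mathrm{An}(Y)=\{a',b',r_0',r_1'\}$, so $X\amalg Y$.

**3. A splitting gives separability.** Suppose $S_0$ meets every $Q_j$. Then $S_0\cup\{k\}\cup\mathrm{An}(X)$ carries $X$, as follows. Read $k$, with colour $j$, and then one stage of $S_0\cap Q_j$. If its colour is $0$, then $a$ is forced, and if its colour is $1$, then $b$ is forced. If this drug fails, the other is forced. After that the appropriate outcome stage is forced. The same construction with $l$ works for $Y$. A splitting therefore gives condition (c).

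**4. Separability gives a splitting.** Suppose $S$ carries $X$ but misses some $Q_j$. In a forced tree on $S$ that determines $X$, follow a point with $\omega_k=j$ to the first vertex whose stage is in $\mathrm{An}(X)$. There is such a vertex, because the leaves determine $X$. Its context is compatible with $\omega_k=j$, and assigns nothing in $Q_j\cup\mathrm{An}(X)$.

We can complete this context so that the route avoids any chosen member of $\mathrm{An}(X)$:

- colours $1$ on $Q_j$ and success of $b$ avoid $a$ and $r_0$;
- colours $0$ on $Q_j$ and success of $a$ avoid $b$;
- failure of both drugs avoids $r_1$.

So the stage of this vertex is not forced, a contradiction. Hence a set carrying $X$ meets every $Q_j$, and the same holds for $Y$. Condition (c) therefore gives a splitting. $\square$

**Proof of Theorem 4:**

The replicate multiplies the weight of every label by $p(\Lambda)$, so sufficiency follows as in Section 2.2. Suppose that $X\amalg Y\mid\Lambda$.

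**1. Two labellings.** Consider two labellings of $\mathcal C_\Lambda*\mathcal C_\Lambda$. The first reads both variables from the first copy. The second reads $X$ from the first copy and $Y$ from the second, and is separated. The total weights of the label $(x,y)$ are
$$p(X=x,Y=y,\Lambda)\,p(\Lambda)\qquad\text{and}\qquad p(X=x,\Lambda)\,p(Y=y,\Lambda).\tag{2}$$
These agree on $\Theta$.

Extend both labelled trees until every route meets every stage exactly $N$ times, for some $N$. The weight of each label is now a polynomial that is homogeneous of degree $N$ in the colours of each stage. Such polynomials are identical if they agree on $\Theta$. So for every label and every monomial, the two trees have equally many routes with that label and that weight. It suffices to connect the two trees by swaps.

**2. Sorting.** Fix a sequence $s_1,\dots,s_d$ containing each stage $N$ times. By repeated use of Lemma 2(a), arrange that every route of both trees meets the stages in this order. Each tree is then described by marking every word in $\Omega_{s_1}\times\dots\times\Omega_{s_d}$ either with a label or as absent. The words with a given monomial bear the same multiset of marks in both trees.

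**3. Exchanging two marks.** Swapping at every vertex of one level transposes two adjacent places in all words at once. So the places can be permuted arbitrarily.

Take two words that differ by transposing two colours $i,j$ of the same stage. Move those two places to the end. The words now have a common prefix, followed by $ij$ and by $ji$. Unless both are absent, one swap at the end of this prefix exchanges their marks and changes no other mark. Then move the places back.

Any two words with the same monomial are linked by such transpositions. These exchanges therefore generate all permutations of the words with that monomial. So swaps turn the first sorted tree into the second. Undo the sorting of the second tree and curtail its extensions to obtain a separated tree.

**4. Omitting the replicate.** If $\Lambda$ is the sure event, attaching the second copy is itself a sequence of extensions. If $\mathcal C$ is square-free, take $S,T$ from Lemma 1 and extend each route of $\mathcal C_\Lambda$ by the stages it misses. Use Lemma 2(a) to put the stages in a fixed order with $S$ first. The routes are now the points of $\Lambda_S\times\Lambda_T$, and the tree is separated. $\square$

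**Proof of Theorem 5:**

Sufficiency again follows because label weights are preserved. For necessity, take the two labellings in Step 1 above and fix a label. Its routes give two countable families of monomials, which have the same sum $f(\theta)$ by (2). Both $f$ and $1-f$ are sums of route weights of $\mathcal C*\mathcal C$, so both are lower semicontinuous. Hence $f$ is continuous. We match the two families by Bernstein approximation, as in the construction of Bernoulli factories [9].

Fix a compact set $K\subset\Theta$ and $\varepsilon>0$. By Dini's theorem there are finite subfamilies whose sums $P,P'$ are within $\varepsilon$ of $f$ on $K$. Extend these routes until they meet each stage $N$ times, and match equal monomials as far as possible. Write the difference of the extended sums as
$$\sum_k q_k\,M(k)\,\theta^k,$$
where $k$ lists the colour counts and $M(k)$ is the product of the multinomial coefficients of the stages.

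For a single monomial $\theta^a$, the coefficient $q_k$ is a ratio of falling factorials equal to $(k/N)^a+O(1/N)$. By linearity $q_k=(P-P')(k/N)+O(1/N)$, uniformly in $k$. The extended routes left unmatched have total weight $\sum_k|q_k|M(k)\theta^k$, which tends uniformly to $|P-P'|$ by Bernstein's approximation theorem. Since $|P-P'|\le\varepsilon$ on $K$, for large $N$ the whole unmatched weight on each side is at most $3\varepsilon$ on $K$.

The unmatched routes again form two countable families with the same continuous sum. Repeat the construction on them, with $K$ increasing to $\Theta$ and $\varepsilon$ decreasing to zero. For every $\theta$ the unmatched weight tends to zero. Hence the trees attached in the limit are terminating, and all their leaves are matched. Doing this for each label gives the required bijection. $\square$
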